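# Static or Dynamic? An Intermediate Problem and a Dichotomy for GRAPPA with Fixed Acceptance Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning in GRAPPA reaches the third level of the polynomial hierarchy, which is why dynamic encodings into Answer Set Programming (ASP) have been proposed for it. The hardness results, however, treat the acceptance patterns as part of the input. We ask what happens when finitely many patterns are fixed, Dung's among them, and only the graph and its binary integer labels vary. We first exhibit a pattern of intermediate complexity. Whether some completion satisfies it can be decided in time $2^{2^{O(\sqrt{\log N})}}$ on inputs of length $N$. Unless NP has subexponential algorithms, this bound is tight, and grounded reasoning with the pattern is neither tractable nor coNP-hard. The pattern uses both the sum of the active labels and the number of distinct active labels. We then show that, if no pattern uses both, the main reasoning tasks have either the complexity of Dung's frameworks or that of unrestricted GRAPPA, and that the criterion is decidable. For these patterns it determines when skeptical preferred reasoning has a static ASP encoding, provided that $\Pi_2^P\neq\Pi_3^P$.

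## 1 Introduction

Abstract dialectical frameworks (ADFs; Brewka and Woltran 2010) extend the argumentation frameworks (AFs) of Dung (1995) by giving every statement its own acceptance condition. GRAPPA (Brewka and Woltran 2014) writes such conditions as *patterns*, that is, arithmetic conditions on the labels of the incoming edges. In both formalisms, the main reasoning tasks lie one level higher in the polynomial hierarchy than they do for AFs (Strass and Wallner 2015).

This affects implementations in ASP. A *static* encoding, as in the DIAMOND system (Ellmauthaler and Strass 2014), is one fixed program, and so it cannot go beyond the second level. Brewka et al. (2020) reach the third level with *dynamic* encodings, which generate long rules for each instance. Their approach rests on the difference between the data complexity of ASP and its combined complexity under bounded arity (Eiter et al. 2007).

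The same distinction can be drawn inside GRAPPA. A pattern plays the role of a program, and the labelled graph that of the data. Indeed, in both GRAPPA examples of Brewka et al. (2020), all statements carry the same pattern. In this paper, we therefore ask *which fixed patterns need the dynamic approach, and whether every fixed pattern has the complexity either of AFs or of ADFs*.

More specifically, we obtain two results. Both concern integer labels written in binary, with Dung's pattern always available.

1. Unless NP has subexponential algorithms, the answer to the second question is no. We give an explicit pattern whose three-valued evaluation takes time $2^{2^{\Theta(\sqrt{\log N})}}$ under this assumption (Theorem 1). Grounded reasoning with it is of intermediate complexity. Under analogous assumptions, so are credulous reasoning and skeptical preferred reasoning (Corollary 1).
2. This phenomenon needs the terms $sum$ and $count$ to occur in the same pattern. Every finite set of patterns in which they do not has the complexity of AFs or that of ADFs, and we give a decidable criterion (Theorem 2).

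The border is not where the syntax suggests. The pattern $sum=0\lor sum\ge 2$ is easy, whereas $sum=0\lor sum\ge max$ is hard.

Subclasses of ADFs with lower complexity have been identified by Strass and Wallner (2015) and by Linsbichler et al. (2022), among them the bipolar and $k$-bipolar ones. Closest to our question is work on aggregates in logic programming (Pelov et al. 2007; Son and Pontelli 2007). It classifies single aggregate atoms and locates the hardness in Subset Sum. Subset Sum also makes fixed HAVING queries over uncertain data hard (Sen et al. 2026; see also Ré and Suciu 2009). To our knowledge, fixed Boolean combinations of linear constraints between the GRAPPA terms have not been classified before.

Intermediate problems exist by diagonalization if $\mathrm P\ne\mathrm{NP}$ (Ladner 1975; see Jonsson et al. 2015 for extensions), and explicit ones are known under stronger assumptions (e.g. Allender and Hirahara 2019). Our pattern contains only linear constraints with constant coefficients. Its running time comes from a fact of additive combinatorics (Lemma 2).

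## 2 Background

**GRAPPA.** An instance is a directed graph whose nodes, the *statements*, carry patterns and whose edges carry labels. We take labels to be integers in binary. Under a two-valued interpretation, an edge is *active* if its source is true, and a label is active if an active edge carries it.

The *terms* refer to the edges entering a statement. The term $\#(l)$ is the number of active edges labelled $l$, while $min$ and $max$ are the least and greatest active label. The term $sum$ adds up the labels of the active edges, and $count$ is the number of distinct active labels. (We read $sum$ as in the encoding of Brewka et al. (2020); their displayed definition omits the factor $l$.) The terms $\#_t(l),min_t,max_t,sum_t,count_t$ are defined in the same way over all incoming edges.

A *basic pattern* compares an integer linear combination of terms with an integer. A *pattern* is a Boolean combination of basic patterns. If no edge is active, then $min=\infty$ and $max=-\infty$; any fixed convention for $\infty-\infty$ will do.

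Interpretations map statements to $1$, $0$ or $\mathbf u$. They are ordered pointwise by $\mathbf u<_i 0$ and $\mathbf u<_i 1$, and the *completions* of $v$ are the two-valued interpretations above it. The value $\Gamma(v)(s)$ is $1$ if all completions satisfy the pattern of $s$, is $0$ if none does, and is $\mathbf u$ otherwise.

An interpretation is *admissible* if $v\le_i\Gamma(v)$, *complete* if $v=\Gamma(v)$, *preferred* if it is maximal admissible, and *grounded* if it is the least complete one. Since $\Gamma$ is monotone, every admissible interpretation lies below a preferred one, and preferred interpretations are complete.

**Fixed patterns.** *Dung's pattern* is $\#(-1)=0$. An edge labelled $-1$ into a statement with this pattern is an *attack*. For a finite set $\mathcal P$ of patterns, an *instance over $\mathcal P$* uses only Dung's pattern and patterns from $\mathcal P$. We consider three tasks for a given statement:

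- Grd: is it true in the grounded interpretation?
- Cred: is it true in some admissible (equivalently, complete or preferred) interpretation?
- Skept: is it true in all preferred interpretations?

A *view* lists the edges entering one statement, each with its label and the status *true*, *false* or *undecided*. A completion of the view activates all true edges and any subset of the undecided ones. The problem $\mathrm{Sat}(\alpha)$ asks whether some completion of a given view satisfies the fixed pattern $\alpha$. Throughout, $n$ is the number of edges of the view and $N$ the length of the input.

**Complexity.** We call $\mathcal P$ *low* or *high* if the three tasks over $\mathcal P$ have the complexity in the corresponding row of Table 1. The first row holds for AFs (Dimopoulos and Torres 1996; Dunne and Bench-Capon 2002). The second holds for ADFs and unrestricted GRAPPA (Strass and Wallner 2015; Brewka and Woltran 2014). Hence every $\mathcal P$ has the lower bounds of the first row and the upper bounds of the second.

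| | Grd | Cred | Skept |
|---|---|---|---|
| low | in P | NP-complete | $\Pi_2^P$-complete |
| high | coNP-complete | $\Sigma_2^P$-complete | $\Pi_3^P$-complete |

*Table 1. The two levels of complexity.*

For $\mathcal C\in\{\mathrm P,\mathrm{NP},\Pi_2^P\}$, let $\mathcal C^{sub}$ contain the problems that the corresponding kind of machine solves in time $2^{O(N^\varepsilon)}$ for every $\varepsilon>0$. The Exponential Time Hypothesis (Impagliazzo et al. 2001) implies $\mathrm{NP}\not\subseteq\mathrm P^{sub}$. Reductions are many-one, and run in polynomial time unless stated otherwise.

**ASP.** A *static encoding* of Skept is a fixed function-free disjunctive program together with a polynomial-time map from instances to databases, such that Skept becomes skeptical reasoning for that program. The data complexity of skeptical reasoning is $\Pi_2^P$-complete (Eiter et al. 1997). So a static encoding exists iff Skept is in $\Pi_2^P$.

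## 3 From single statements to reasoning

### 3.1 Expressing equations

All our lower bounds go through one property of patterns.

**Definition 1.** A pattern $\alpha$ *expresses equations in time $T$* if, given integers $a_1,\dots,a_m,b$ with $m\ge2$, one can compute in time $T$ a view with the following property. Its undecided edges include distinguished edges $e_1,\dots,e_m$. For every $x\in\{0,1\}^m$, among the completions in which $e_i$ is active exactly when $x_i=1$,

- (E1) some completion satisfies $\alpha$ iff $\sum_i a_ix_i=b$, and
- (E2) some completion falsifies $\alpha$.

**Proposition 1.** Let $\mathcal P$ be a finite set of patterns.

(a) If $\mathrm{Sat}(\alpha)$ and $\mathrm{Sat}(\neg\alpha)$ are in P for all $\alpha\in\mathcal P$, then $\mathcal P$ is low. If they are in $\mathrm P^{sub}$, then Grd, Cred and Skept are in $\mathrm P^{sub}$, $\mathrm{NP}^{sub}$ and $(\Pi_2^P)^{sub}$, respectively.

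(b) If $\alpha$ or $\neg\alpha$ expresses equations in polynomial time for some $\alpha\in\mathcal P$, then $\mathcal P$ is high. If it does so in time $2^{O(\log^2N)}$, then the three tasks are hard for coNP, $\Sigma_2^P$ and $\Pi_3^P$ under reductions running in time $2^{O(\log^2N)}$.

*Proof.* (a) Computing $\Gamma$ takes two Sat calls per statement. For Grd we iterate $\Gamma$, and for Cred we guess an admissible interpretation. Skept holds iff every admissible interpretation in which the statement is not true lies strictly below another admissible one.

(b) We adapt the standard reductions for AFs. Let $\psi$ be a 3-CNF over $X\cup Y\cup Z$. Give the $j$-th clause two slack variables, and require that its true literals and its slack variables add up to 3. Multiplying this condition by $4^j$ and summing over $j$ gives one equation. Its solutions, projected to $X\cup Y\cup Z$, are the models of $\psi$.

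Take the view for this equation, and let $s$ be a statement with pattern $\alpha$ and these incoming edges. Their sources are distinct statements with Dung's pattern:

- A true edge comes from an unattacked statement.
- A false edge comes from a statement attacked by an unattacked one.
- The distinguished edge of $x\in X\cup Y$ comes from a statement $x$, which attacks and is attacked by a partner $\bar x$.
- Every other undecided edge comes from a statement attacked only by itself. Such a statement is undecided in every admissible interpretation.

If $\neg\alpha$ expresses equations, put $t=s$. Otherwise let $t$ be a new statement attacked by $s$. Let $v$ be complete. By (E1), $v(t)=1$ iff no model of $\psi$ agrees with the decided values of $v$ on $X\cup Y$. By (E2), $s$ and $t$ are undecided in all other cases.

For $X=Y=\emptyset$, the statement $t$ is therefore true in the grounded interpretation iff $\psi$ is unsatisfiable. For $Y=\emptyset$, it is credulously accepted iff $\exists X\forall Z\,\neg\psi$.

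For Skept, add a statement $\bar t$ that is attacked by $t$ and by itself, and that attacks all $y$ and $\bar y$ with $y\in Y$. A preferred interpretation $v$ decides all of $X$. If $v(t)\ne1$, then $\bar t$ and all $y,\bar y$ are undecided. Suppose that, for the values of $v$ on $X$, some assignment to $Y$ makes $\forall Z\,\neg\psi$ true. Then deciding the statements $y,\bar y,s,t,\bar t$ accordingly gives a larger admissible interpretation, a contradiction.

Conversely, every assignment to $X$ extends to a preferred interpretation. If $t$ is true in it, then a suitable assignment to $Y$ exists. So $t$ is skeptically accepted iff $\forall X\exists Y\forall Z\,\neg\psi$. ∎

### 3.2 Diagrams

Our upper bounds represent sets of sums by *diagrams*. A diagram is an acyclic multigraph with a source, a sink and integer arc lengths. Its *values* are the lengths of its source–sink paths, and its *spread* is the largest value minus the smallest. These two *extreme values* are computable in polynomial time.

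For instance, the sums of all completions with a prescribed $count$ are the values of a diagram of polynomial size. It processes the labels one at a time and records how many of them are active.

The next lemma is a form of the rounding used to approximate Subset Sum (cf. Kellerer et al. 2003).

**Lemma 1.** Let a diagram have $s$ nodes and spread $\Delta$.

(a) *Splitting.* In time polynomial in its size and in $q$, one can compute diagrams of spread at most $\Delta/q$ that together have the same values.

(b) *Trimming.* Given $k$, one can compute in polynomial time a subdiagram of spread at most $sk$ that keeps all values within $k$ of the smallest value. The same holds for the largest value.

(c) If an interval of integers is unbounded or has at least $\Delta$ elements, and it contains a value, then it contains an extreme value.

*Proof.* Assume $\Delta>0$, and delete all nodes that lie on no source–sink path. Let $\mathrm{dist}$ be the distance from the source. Give an arc $(u,u')$ of length $\ell$ the *reduced length* $\ell+\mathrm{dist}(u)-\mathrm{dist}(u')$. Reduced lengths lie in $[0,\Delta]$, and along a source–sink path they add up to its length minus the smallest value.

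For (a), round the reduced lengths down to multiples of $\Delta/(qs)$, and take the product of the diagram with a counter for their total. Each of the at most $qs+1$ final counter values gives one diagram.

For (b), delete the arcs of reduced length greater than $k$; for the largest value, negate all lengths first. Part (c) is immediate. ∎

## 4 A pattern of intermediate complexity

We abbreviate
$$D:=sum+sum_t,\qquad I:=count-\#_t(0),\qquad M:=max_t,\qquad g:=-min_t.$$
The pattern is
$$\beta:=(sum_t\le0)\land(g<M)\land(10\,min\ge9M)\land(\beta_0\lor\beta_1\lor\beta_2\lor\beta_3\lor\beta_4),$$
where
$$\begin{aligned}
\beta_0&:=(I=0)\land(D=0),\\
\beta_1&:=(I=0)\land(2D\ge M),\\
\beta_2&:=(I=-1)\land(2D\ge-3M),\\
\beta_3&:=(I=1)\land(2D\ge5M),\\
\beta_4&:=(I=1)\land(-g\le D\le g).
\end{aligned}$$

We call the first three conjuncts the *guard*, and $\beta_1,\dots,\beta_4$ the *traps*. The disjunct $\beta_0$ asks for an exact sum and is the source of hardness. The traps are easy to test, so a hard view has to avoid them. The first three traps force the relevant edges to come in pairs with equal labels. The last one limits the number of such pairs that can be chosen freely.

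### 4.1 Upper bound

The limit comes from the following lemma. Its use of dissociated sets is standard (Tao and Vu 2006).

**Lemma 2.** For $W\ge2$ there is $d=2^{O(\sqrt{\log W})}$ with the following property. For all $w_1,\dots,w_d\in\{0,\dots,W\}\times\{1\}$ there are indices $a\ne b$ and coefficients $\varepsilon_i\in\{-1,0,1\}$ such that
$$w_a-w_b=2\sum_{i\ne a,b}\varepsilon_iw_i .$$

*Proof.* Call a set of indices *dissociated* if its subsets have pairwise different sums. A dissociated set of size $s$ satisfies $2^s\le(s+1)(sW+1)$, so $s\le s_0$ for some $s_0=O(\log W)$. Put
$$h=\lceil\sqrt{\log_2W}\,\rceil+2,\qquad q=2^h,\qquad d=q(s_0+1).$$

Remove maximal dissociated sets $P_1,\dots,P_q$ one after the other. The set $V$ of remaining indices has at least $q$ elements. By maximality, each $w_i$ with $i\in V$ is a $\{-1,0,1\}$-combination of the vectors of $P_j$, for every $j$.

Consider the sums $\sum_{k<h}2^kw_{a_k}$ with $(a_0,\dots,a_{h-1})\in V^h$. There are at least $2^{h^2}$ tuples, and at most $2^hW<2^{h^2}$ possible sums. So two different tuples $(a_k)$ and $(b_k)$ have the same sum. If $k$ is the first position where they differ, then
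$$w_{a_k}-w_{b_k}=2\sum_{k'>k}2^{k'-k-1}(w_{b_{k'}}-w_{a_{k'}}).$$
Written out with repetitions, the sum on the right has fewer than $q$ summands $\pm w_i$ with $i\in V$. Rewrite each of them over its own set $P_j$. ∎

We also use the lemma of Sauer (1972) and Shelah (1972). A family of subsets of an $n$-element set with more than $(n+1)^d$ members *shatters* some set $T$ of size $d$, meaning that every subset of $T$ is the intersection of $T$ with a member.

**Proposition 2.** $\mathrm{Sat}(\neg\beta)$ is in P, and $\mathrm{Sat}(\beta)$ is decidable in time $2^{2^{O(\sqrt{\log n})}}N^{O(1)}$.

*Proof.* The first two conjuncts of the guard do not depend on the completion, so assume that they hold. Then $M>0$, $g\ge1$ and $0\ge sum_t\ge M-ng$. Thus
$$g<M\le ng .$$

If a true edge has a label below $0.9M$, the guard always fails. If an undecided edge has such a label, then $\neg\beta$ is satisfiable, and for $\mathrm{Sat}(\beta)$ we may declare that edge false. So assume that all true and undecided edges have labels in $[0.9M,M]$. The guard then holds in every completion.

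For each value of $I$, each trap and also $\neg\beta$ restricts $D$ to a union of at most two intervals. Each interval is empty, or unbounded, or contains at least $M/(4n)$ integers. The diagram for this value of $I$ has spread at most $nM$. By Lemma 1(a) with $q=4n^2$ and Lemma 1(c), we can test these intervals in polynomial time. This decides $\mathrm{Sat}(\neg\beta)$. For $\mathrm{Sat}(\beta)$, we may now assume that no completion satisfies a trap.

*Coarse solutions.* Identify completions that activate the same number of edges of each label. Put $\eta=g/(10n)$ and $\kappa_\ell=\lfloor\ell/\eta\rfloor$. For the labels of true and undecided edges, $0\le\kappa_\ell\le10n^2$. For a completion, let $\kappa$ be the total of $\kappa_\ell$ over its active edges, so that $0\le sum-\eta\kappa\le g/10$.

A *coarse solution* is a completion with $I=0$ and $|\eta\kappa+sum_t|\le g/10$. Every completion satisfying $\beta_0$ is a coarse solution. Every completion with the same $\kappa$ as a coarse solution has
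$$|D|\le g/5<M/5. \tag{1}$$

The coarse solutions are the source–sink paths of a graph of polynomial size, with counters for $count$ and $\kappa$. So they can be listed with polynomial delay and tested against $\beta_0$. It remains to bound their number.

*The first three traps.* By (1), a coarse solution has the following properties.

- Every active label has all its undecided edges active. Otherwise, activating one more would satisfy $\beta_1$.
- No undecided edge is the only active edge with its label. Otherwise, deactivating it would satisfy $\beta_2$.
- No inactive label has three undecided edges. Otherwise, activating them would satisfy $\beta_3$.

Call a label a *twin* if it has no true edge and exactly two undecided edges. The three properties determine the active edges of every label that is not a twin. Of a twin, both undecided edges are active or neither is. Hence a coarse solution is determined by its set of active twins.

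*The last trap.* Take $d$ from Lemma 2 for $W=10n^2$, and suppose that there are more than $(n+1)^d$ coarse solutions. Then they shatter a set of $d$ twins. Apply Lemma 2 to the vectors $(\kappa_\ell,1)$ of these twins. By shattering, there is a coarse solution in which $a$ and all $\ell$ with $\varepsilon_\ell=-1$ are inactive, while $b$ and all $\ell$ with $\varepsilon_\ell=1$ are active.

Now activate one edge of $a$, deactivate one edge of $b$, and switch both edges of every $\ell$ with $\varepsilon_\ell\ne0$. This changes $\kappa$ by $\kappa_a-\kappa_b-2\sum\varepsilon_\ell\kappa_\ell=0$. It changes $count$ by $1-\sum\varepsilon_\ell$, which is $1$ because the second coordinate in Lemma 2 gives $\sum\varepsilon_\ell=0$. By (1), the new completion satisfies $\beta_4$, a contradiction.

So there are at most $(n+1)^d=2^{2^{O(\sqrt{\log n})}}$ coarse solutions. ∎

### 4.2 Lower bound

To avoid the last trap, we use labels that encode vectors which are pairwise different modulo 2. This takes about $\log m$ digits of about $\log m$ bits each, and so matches Lemma 2.

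**Proposition 3.** The pattern $\beta$ expresses equations in time $2^{O(\log^2m)}N^{O(1)}$.

*Proof.* Given $a_1,\dots,a_m,b$, put
$$g=1+|b|+\sum_i|a_i|,\qquad p=\lceil\log_2m\rceil+2,\qquad B=8m+1,\qquad M_0=400gB^p.$$
For $v\in\mathbb Z^p$ let $\langle v\rangle=\sum_kv_kB^{k-1}$. Choose distinct vectors $c_1,\dots,c_m\in\{0,1\}^{p-2}$.

For each $i$ and all $y,y'\in\{0,1\}$, create two undecided edges with the *vector* $(c_i,y,y')$ and the label
$$M_0+4g\,\langle(c_i,y,y')\rangle+\begin{cases}a_i&\text{if }y=y'=0,\\0&\text{otherwise.}\end{cases}$$
These $4m$ labels are distinct and lie in $[0.99M_0,1.01M_0]$. Let $e_i$ be one of the two edges with vector $(c_i,0,0)$. Put
$$\tau=\sum_i(2c_i,1,1),\qquad A=4mM_0+4g\langle2\tau\rangle+2b .$$

There are no true edges. Add $2m$ false edges labelled $0$. Add false edges labelled $-g$, and at most one with a label strictly between $-g$ and $0$, so that $sum_t=-A$. This takes $O(mM_0/g)=2^{O(\log^2m)}$ edges. Now $min_t=-g$, the guard always holds, $I=count-2m$, and $D=sum-A$.

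Consider a completion with $k$ active edges whose vectors add up to $V$. All coordinates of $V$ and $2\tau$ lie in $[0,B)$, and
$$D=(k-4m)M_0+4g(\langle V\rangle-\langle2\tau\rangle)+\xi\qquad\text{with }|\xi|<2g .$$
The last two summands together have absolute value at most $M_0/100$. Since $k\le2\,count=4m+2I$, we get $D\le(2I+0.01)M_0$. This excludes $\beta_1$, $\beta_2$ and $\beta_3$.

If $|D|\le g$, then $k=4m$ and $V=2\tau$. The number of labels with exactly one active edge is then $2\,count-k=2I$. For $I=1$, the vectors of these two labels would agree modulo 2, as $V$ is even. But they are distinct 0/1-vectors, so $\beta_4$ is excluded too.

If $\beta_0$ holds, then every label has zero or two active edges. Hence $0=D=2(\sum a_ix_i-b)$, where $x_i$ indicates whether $e_i$ is active.

Conversely, let $x$ solve the equation. If $x_i=1$, activate all edges with vectors $(c_i,0,0)$ and $(c_i,1,1)$. If $x_i=0$, activate all edges with vectors $(c_i,0,1)$ and $(c_i,1,0)$. This completion satisfies $\beta_0$, which proves (E1).

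For (E2), activate only the edges $e_i$ with $x_i=1$. Then $I\le-m\le-2$, so $\beta$ is false. ∎

**Theorem 1.** $\mathrm{Sat}(\beta)$ is in NP and is decidable in time $2^{2^{O(\sqrt{\log N})}}$. Unless $\mathrm{NP}\subseteq\mathrm P^{sub}$, it is not NP-hard and not decidable in time $2^{2^{o(\sqrt{\log N})}}$; in particular, it is not in P.

*Proof.* Membership in NP is clear, and the time bound is Proposition 2. Since this bound is $2^{N^{o(1)}}$, NP-hardness would give $\mathrm{NP}\subseteq\mathrm P^{sub}$.

By Proposition 3 and the NP-hardness of Subset Sum, an instance of length $k$ of any problem in NP reduces in time $2^{O(\log^2k)}$ to $\mathrm{Sat}(\beta)$. An algorithm with running time $2^{2^{o(\sqrt{\log N})}}$ would thus solve it in time $2^{2^{o(\log k)}}=2^{k^{o(1)}}$. ∎

**Corollary 1.** Consider one of the three tasks over $\{\beta\}$, and let $\mathcal C$ and $\mathcal H$ be its low and its high class in Table 1. Unless $\mathcal H\subseteq\mathcal C^{sub}$, the task is neither in $\mathcal C$ nor $\mathcal H$-hard.

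*Proof.* By Propositions 1–3, the task lies in $\mathcal C^{sub}$ and is $\mathcal H$-hard under quasi-polynomial reductions. So $\mathcal H$-hardness under polynomial reductions, and also membership in $\mathcal C$, would imply $\mathcal H\subseteq\mathcal C^{sub}$. ∎

In particular, unless $\Pi_3^P\subseteq(\Pi_2^P)^{sub}$, Skept over $\{\beta\}$ has no static encoding, although it is not hard for the class that the dynamic encoding is designed to reach.

## 5 A dichotomy for patterns that do not combine sum and count

Let $\Lambda$ be the set of *named* labels of a pattern $\alpha$, that is, those occurring in a term $\#(l)$ or $\#_t(l)$.

We start with a simplification of $\mathrm{Sat}(\alpha)$. A completion without active edges can be tested directly. For the others, guess $min$, $max$ and the number of active edges for each label in $\Lambda\cup\{min,max\}$. Fix the status of these edges accordingly, and declare all undecided edges with labels outside $[min,max]$ false.

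This gives polynomially many *reduced views*. In a reduced view, all undecided labels lie strictly between $min$ and $max$, and all terms other than $sum$ and $count$ are constant. Activating one edge raises $count$ by at most one, so $count$ takes every value between its two extremes. Consequently, **$\mathrm{Sat}(\alpha)$ is in P if $\alpha$ does not contain $sum$.**

In Sections 5.1–5.3 we assume that $\alpha$ does not contain $count$. It may contain $sum_t$ and $count_t$.

### 5.1 Needles

A *profile* $z$ assigns integers to $min,max,min_t,max_t,sum,sum_t$ and to the *counting terms* $count_t$, $\#(l)$ and $\#_t(l)$ for $l\in\Lambda$. It is *consistent* if $min_t\le min\le max\le max_t$ and, for all $l\in\Lambda$:

- $0\le\#(l)\le\#_t(l)$;
- $\#(l)>0$ implies $min\le l\le max$, and $l\in\{min,max\}$ implies $\#(l)>0$;
- the same two implications hold for $\#_t(l)$, $min_t$ and $max_t$.

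Every completion with an active edge has a consistent profile.

Let $\alpha_z(y)$ be the truth value of $\alpha$ on $z$ after adding $y$ to $sum$. Each of the $c$ basic patterns in which $sum$ has a nonzero coefficient compares $y$ with a *breakpoint* $\delta_k(z)$. The breakpoint is an affine function of $z$ with rational coefficients.

We also need the total labels of the active and of the inactive edges, leaving out one edge for each extreme label:
$$R_1=sum-min-max,\qquad R_0=sum_t-sum-[min_t<min]\,min_t-[max_t>max]\,max_t .$$
Here a bracket is $1$ if its condition holds and $0$ otherwise.

The next definition describes an accepted sum that is isolated from the others, with room for many edges whose labels are close to a value $\mu$.

**Definition 2.** Let $r\ge3$. An *$r$-needle* of $\alpha$ consists of a consistent profile $z$ and positive integers $\mu,\theta$ such that:

- (N1) $\alpha_z(0)$ is true, and $\alpha_z(y)$ is false for all integers $y$ with $\theta<|y|\le r\theta$;
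- (N2) for all integers $j$ with $1\le|j|\le r$, $\alpha_z(j\mu)$ is false and $|\delta_k(z)-j\mu|\ge r\theta$ for all $k$;
- (N3) $\mu$, $\mu-min$ and $max-\mu$ are at least $r\theta$;
- (N4) $count_t\ge r$, and all counting terms are at most $\theta$;
- (N5) $min\le-r\theta$ or $R_1\ge r\mu$; and $min_t\le-r\theta$ or $R_0\ge r\mu$.

For given $r$, the existence of an $r$-needle is a sentence of Presburger arithmetic, and hence decidable.

The *mirror* of $\alpha$ is the pattern that behaves like $\alpha$ after all labels have been negated. It arises by replacing $min,max,sum,\#(l)$ with $-max,-min,-sum,\#(-l)$, and likewise for the terms with subscript $t$.

### 5.2 Patterns without needles

**Proposition 4.** If, for some $r\ge3$, neither $\alpha$ nor its mirror has an $r$-needle, then $\mathrm{Sat}(\alpha)$ is in P.

*Proof.* Fix a reduced view. The values of $sum$ that make $\alpha$ true form at most $c+1$ maximal intervals of integers, the *windows*. Unbounded windows are tested with the least and the greatest sum of a completion. So suppose that some completion satisfies $\alpha$, but none has its sum in an unbounded window.

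Choose a satisfying completion whose window $J_0$ is as large as possible. Let $X$ be its set of active undecided edges, $\sigma$ its sum and $z$ its profile. We show how to find a satisfying completion with a bounded number of guesses.

*Scales.* Put $\theta_0=n+|J_0|$. Suppose that $\theta_i$ is finite and that some window has a point at distance in $(\theta_i,r\theta_i]$ from $\sigma$. Then call this window $J_{i+1}$, and let $\theta_{i+1}$ be the supremum of the distances of its points from $\sigma$. The windows $J_i$ are distinct, so the process stops after at most $c$ steps with a value $\theta$. Either $\theta=\infty$, or (N1) holds for $z$ and $\theta$.

Call a diagram *good for $\theta_i$* if it has $n^{O(1)}$ nodes, all its values are sums of completions, $\sigma$ is one of them, and its spread is at most $n^{O(1)}\theta_i$.

*Step 1: a good diagram for $\theta$.* If $\theta=\infty$, take the diagram of all completions. Otherwise put $\rho=nr\theta$. Sort the undecided edges by label, and cut the list wherever consecutive labels differ by more than $2\rho$. Within each resulting *cluster*, labels differ by at most $2n\rho$.

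Scan the clusters in order, and close a *group* of clusters as soon as it contains both an edge in $X$ and an edge outside $X$. We claim that fewer than $q_0=2r(4rc+3)+1$ groups are closed.

Suppose otherwise. All groups but at most one have only positive or only negative labels. After mirroring if necessary, there are $r(4rc+3)$ positive groups. Arrange them, in increasing order, into blocks $B_1,\dots,B_{4rc+3}$ of $r$ groups each.

For $1\le j\le r$, let $y_{t,j}$ be the total label of some $j$ edges of $B_t\setminus X$. Let $y_{t,-j}$ be minus the total label of some $j$ edges of $B_t\cap X$. Each $\sigma+y_{t,j}$ is the sum of a completion.

For $t\le4rc+1$, let $\mu_t$ be $\rho$ plus the largest label in $B_t$. Then $j\mu_t$ lies between $y_{t,j}$ and $y_{t+1,j}$, at distance at least $\rho$ from both. For fixed $j$, the sequence $y_{t,j}$ is strictly monotone. So a breakpoint lies in at most two of the closed intervals between its consecutive members. As there are $2r$ values of $j$ and $c$ breakpoints, there is a $t\le4rc+1$ for which none of the $2r$ intervals contains a breakpoint. Put $\mu=\mu_t$.

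On each of these intervals $\alpha_z$ is constant. If it were true there, then $\sigma+y_{t,j}$ would lie in a window with more than $2\rho>|J_0|$ elements, contrary to the choice of $J_0$. This proves (N2). Conditions (N3) and (N4) follow from $\rho\ge r\theta$, $\theta\ge n$ and the number of groups.

The blocks $B_{t+1}$ and $B_{t+2}$ contain $2r$ active and $2r$ inactive edges with labels strictly between $\mu$ and $max$. If $min>-r\theta$, it follows that $R_1\ge2r\mu-nr\theta\ge r\mu$. In the same way, $min_t>-r\theta$ gives $R_0\ge r\mu$. So (N5) holds, and we have a needle. This contradiction proves the claim.

Call the last cluster of a group a *closing* cluster. The closing clusters divide the other clusters into at most $q_0$ runs, each of which lies inside $X$ or is disjoint from it. Guess the closing clusters, the number of edges of $X$ in each, and the status of each run. The sums of the completions that fit this description are the values of a diagram with counters. Its spread is at most $2n^2\rho$, so it is good for $\theta$.

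*Step 2: descending the scales.* Given a good diagram for $\theta_{i+1}$, we either find a satisfying completion or obtain a good diagram for $\theta_i$.

If $J_{i+1}$ is finite and $|J_{i+1}|\le\theta_{i+1}/2$, then $\theta_{i+1}\le r\theta_i+|J_{i+1}|$ gives $\theta_{i+1}\le2r\theta_i$. The diagram is then already good for $\theta_i$.

Otherwise $J_{i+1}$ is unbounded, or Lemma 1(a) with polynomial $q$ reduces the spread to at most $|J_{i+1}|$. In the latter case, guess a piece that has the value $\sigma$. Suppose that $J_{i+1}$ lies above $\sigma$; the other case is symmetric. The largest value cannot lie above $J_{i+1}$. If it lies in $J_{i+1}$, we are done. If it lies below, it is within $r\theta_i$ of $\sigma$. Trimming with a power of two $k\in[r\theta_i,2r\theta_i]$ then gives a good diagram for $\theta_i$.

Finally, a good diagram for $\theta_0$ has spread at most $n^{O(1)}|J_0|$. After one more splitting, Lemma 1(c) yields a value in $J_0$.

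The algorithm does not know $X$ or the $\theta_i$. However, there are at most $n+1$ possible clusterings, only polynomially many powers of two matter for trimming, and the splitting factors are fixed polynomials. It therefore makes a bounded number of guesses from polynomial ranges, and can try them all. It accepts only on finding the sum of a completion in a window, so wrong guesses do no harm. ∎

### 5.3 Patterns with needles

A single needle has to be enlarged so that it can hold an arbitrary equation. The directions in which we enlarge it come from the following lemma, an elementary error bound in the spirit of Hoffman (1952).

**Lemma 3.** For every finite set $\Phi$ of rational linear forms, one can compute an integer $C$ with the following property. For every rational vector $w$ and every positive integer $t_0$, there are $h\in\{1,\dots,C\}$ and an integer vector $w^\circ$ such that each $\varphi\in\Phi$ is either

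- *small*: $|\varphi(w)|\le ht_0$ and $\varphi(w^\circ)=0$; or
- *large*: $|\varphi(w)|>3ht_0$, and $\varphi(w^\circ)$ is a nonzero integer with the sign of $\varphi(w)$.

*Proof.* For $\Psi\subseteq\Phi$, let $P_\Psi$ be the orthogonal projection onto the common kernel of $\Psi$. The vector $w-P_\Psi w$ depends linearly on the numbers $\psi(w)$ with $\psi\in\Psi$. So we can compute an integer $\gamma\ge3$ such that, for all $\varphi\in\Phi$, all $\Psi$ and all $w$,
$$|\varphi(w)-\varphi(P_\Psi w)|\le\gamma\max_{\psi\in\Psi}|\psi(w)| .$$

One of the intervals $(\gamma^it_0,\gamma^{i+1}t_0]$ with $0\le i\le|\Phi|$ contains no number $|\varphi(w)|$. Put $h=\gamma^i$ and $\Psi=\{\varphi:|\varphi(w)|\le ht_0\}$, and let $w^\circ$ be a suitable positive multiple of $P_\Psi w$. Thus $C=\gamma^{|\Phi|}$ suffices. ∎

**Proposition 5.** One can compute $r_0$ from $\alpha$ such that, if $\alpha$ has an $r$-needle for some $r\ge r_0$, then $\alpha$ expresses equations in polynomial time.

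*Proof.* We regard affine functions of $(z,\mu)$ as linear forms in $w=(z,\mu,1)$. Let $\Phi_0$ consist of:

- the coordinates of $w$;
- the differences between the two sides of each basic pattern, and the breakpoints $\delta_k$;
- all differences among $min,max,min_t,max_t,\mu$ and the named labels;
- the forms $\#_t(l)-\#(l)$, the form $R_1$, and the four linear forms that $R_0$ can be.

Let $C_0$ be its constant from Lemma 3. Let $\Phi_1$ be $\Phi_0$ together with all $\delta_k-j\mu$ for $1\le|j|\le2C_0$, and let $C_1$ be its constant. Put $r_0=2C_0+2C_1+1$.

*Three directions.* Fix an $r$-needle with $r\ge r_0$, and let $w$ be its vector. Apply Lemma 3 three times:

- to $\Phi_0$ with $t_0=1$, giving a vector $e$;
- to $\Phi_1$ with $t_0=\theta$, giving a vector $f$ and a factor $h_f$;
- to $\Phi_0$ with $t_0=\mu$, giving a vector $d$ and a factor $h_d$.

The constant coordinate is small in all three cases. The counting terms are small for $f$ and $d$, while $count_t$ is large for $e$. The form $\mu$ is small for $d$. The forms in (N3) are large for $f$, and so are the forms $\delta_k-j\mu$ in $\Phi_1$, by (N2). A form of $\Phi_0$ that is small for $f$ is also small for $d$, because $h_f\theta\le r\theta\le\mu$.

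Given $a_1,\dots,a_m,b$, put $a_{m+1}=\dots=a_{2m}=0$ and $H=1+|b|+\sum|a_i|$. For sufficiently large integer constants $c_1,c_2,c_3$, let
$$\nu_1=2m+|\Lambda|+11,\qquad K=c_1m,\qquad \nu_2=c_2m,\qquad Q=c_3KH,$$
and define
$$w'=(z',\mu',1)=w+\nu_1e+Qf+Q\nu_2d .$$
Primes denote values at $w'$. Constants hidden in $O(\cdot)$ depend only on $\alpha$ and the needle.

Every form of $\Phi_0$ has the same sign at $w'$ as at $w$, counting zero as a sign. Hence $z'$ is consistent and $\alpha_{z'}(0)$ is true. Moreover, a form of $\Phi_0$

- has value $O(m)$ at $w'$ if it is small for $f$;
- has absolute value at least $Q$ if it is large for $f$;
- has absolute value at least $Q\nu_2$ if it is large for $d$.

We also have $\mu'=O(Q)$ and $\nu_1\le count_t'=O(m)$.

*Claim.* If $|j|\le m$, $|y|\le KH$, and either $j\ne0$ or $|y|\ge K$, then $\alpha_{z'}(j\mu'+y)$ is false.

It suffices to find $y_0$ such that $\alpha_z(y_0)$ is false and, for every $k$, the numbers $y_0-\delta_k(w)$ and $j\mu'+y-\delta_k(w')$ have the same sign.

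For $j=0$, take $y_0=\pm2h_f\theta$ with the sign of $y$. Then $\alpha_z(y_0)$ is false by (N1). If $\delta_k$ is small for $f$, both numbers have the sign of $y$, since $|\delta_k(w')|<K$. If it is large for $f$, both have the sign of $-\delta_k(w)$, since $Q>KH$.

For $j\ne0$, let $j_0$ be the integer in $[-2h_d,2h_d]$ closest to $j$, and take $y_0=j_0\mu$. Then $\alpha_z(y_0)$ is false by (N2). If $\delta_k$ is large for $d$, both numbers have the sign of $-\delta_k(w)$, because $|\delta_k(w)|>3h_d\mu$ and $|j\mu'+y|=O(mQ)<Q\nu_2$.

If $\delta_k$ is small for $d$, consider $\varphi=j_0\mu-\delta_k$. It vanishes on $d$, so $\varphi(w')=Q\varphi(f)+O(m)$. This number has the sign of $\varphi(w)$ and absolute value greater than $KH$, which settles the case $j=j_0$. If $j\ne j_0$, then $|j_0|=2h_d$ and $|\delta_k(w)|\le h_d\mu$. So $\varphi(w)$ has the sign of $j$, and passing from $j_0$ to $j$ moves the value further from zero. The claim follows.

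*The view.* All integers within $Q/2$ of $\mu'$ are unnamed and lie strictly between $min'$ and $max'$. We call them *central*. Create undecided edges $e_1,\dots,e_{2m}$ with the central labels $\mu'+Ka_i$.

For $l\in\Lambda$, add $\#(l)'$ true edges and $\#_t(l)'-\#(l)'$ false edges labelled $l$. Add one true edge for each of $min'$ and $max'$ that is unnamed. Add one false edge for each of $min_t'$ and $max_t'$ that is unnamed and lies outside $[min',max']$. By consistency, the extreme labels and the counts of the named labels now agree with $z'$ in every completion.

Next, we want the true edges to have total label $sum'-m\mu'-Kb$, and all edges together to have total label $sum_t'$. The amount still missing on the true edges is $R_1'+O(mQ)$. On the false edges it is $R_0'+O(mQ)$.

Consider the true edges and apply (N5). If $R_1\ge r\mu$, then $R_1$ is large for $d$, and the missing amount is at least $Q\nu_2/2$. Otherwise $min$ is negative and large for $f$, so $min'\le-Q$. We then add $O(\nu_2)$ true edges with the unnamed label $-Q$ to raise the missing amount to at least $Q\nu_2/2$.

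In either case the missing amount $u$ is $\Theta(Q\nu_2)$. Split it into $\lfloor u/\mu'\rfloor=\Theta(\nu_2)$ integers that are as equal as possible. They take at most two values, both in $[\mu',\mu'+Q/4]$. Add true edges with these labels. The false edges are treated in the same way, with $R_0$ and $min_t$.

It remains to adjust $count_t$. So far there are at most $2m+|\Lambda|+9\le count_t'-2$ distinct labels. Some label $\ell\in[\mu',\mu'+Q/4]$ occurs on more than $count_t'$ true edges. Relabelling two of them with $\ell-i$ and $\ell+i$ creates two new labels. Relabelling three with $\ell-i$, $\ell-i'$ and $\ell+i+i'$ creates three. Here $i,i'=O(m)$ can always be chosen so that the labels are new and central. These steps change no other term, and they let us reach exactly $count_t'$ distinct labels.

The view has $O(m)$ edges and is computable in polynomial time. The completion given by $x\in\{0,1\}^{2m}$ has the profile $z'$, except that $sum$ is increased by
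$$\Big(\sum_ix_i-m\Big)\mu'+K\Big(\sum_ia_ix_i-b\Big).$$
By the claim, it satisfies $\alpha$ iff both brackets vanish. For any $x_1,\dots,x_m$, the remaining variables can be chosen to make the first bracket zero, and also to make it nonzero. This gives (E1) and (E2). ∎

### 5.4 The classification

**Theorem 2.** Let $\mathcal P$ be a finite set of patterns, none of which contains both $sum$ and $count$. Then $\mathcal P$ is low or high, and there is an algorithm that, given $\mathcal P$, names an alternative that holds. If $\Pi_2^P\ne\Pi_3^P$, then Skept over $\mathcal P$ has a static encoding iff $\mathcal P$ is low.

*Proof.* Patterns without $sum$, and their negations, have polynomial Sat problems. Consider the remaining patterns of $\mathcal P$, their negations, and the mirrors of both. Let $r\ge3$ be at least all their constants $r_0$, and decide whether one of them has an $r$-needle.

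If none has, then $\mathcal P$ is low by Propositions 4 and 1(a). If one has, then $\mathcal P$ is high by Propositions 5 and 1(b); for a mirror, we negate the labels of the constructed view. The last assertion follows from Section 2. ∎

**Example 1.** The pattern $sum=0\lor sum\ge max$ is high. For every $r\ge3$, an $r$-needle is given by
$$\theta=count_t=r,\quad \mu=2r^2,\quad sum=sum_t=0,\quad max=max_t=4r^3,\quad min=min_t=-4r^3 .$$

The pattern $sum=0\lor sum\ge2$ is low. Whenever $\alpha_z(0)$ is true, so is $\alpha_z(2\theta)$, which violates (N1). For its negation use $-2\theta$. The mirrors are symmetric. ⋄

**Example 2.** The pattern $sum_t\le3\,sum\land3\,sum\le2\,sum_t$ accepts a statement if between one and two thirds of its incoming weight is active. It contains no equation. Nevertheless it is high, since the needle of Example 1 applies again.

Its conjunction with $min_t\ge0$ is low. In a needle, (N1) would force $sum_t<12\theta$ and hence $sum<8\theta$, while (N3) and (N5) give $sum\ge r^2\theta$. The mirror requires $max_t\le0$, contrary to (N3). The negation and its mirror accept the complement of an interval, and so violate (N1). ⋄

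## 6 Discussion

We have studied GRAPPA with the patterns fixed and the labelled graph as input. As long as no pattern combines $sum$ and $count$, there are only two levels of complexity. Unless $\Pi_2^P=\Pi_3^P$, a decidable criterion then tells whether a static encoding suffices for skeptical preferred reasoning, or whether one needs more, such as the dynamic encodings of Brewka et al. (2020). Unless NP has subexponential algorithms, the restriction cannot be dropped.

The pattern $\beta$ was built for this purpose, and we do not claim that it occurs in applications. Its guard acts as a form of padding, since it forces at least $M/g$ edges. The amount of padding that a hard instance needs is not written into the pattern, however. It is determined by Lemma 2.

Our results depend on labels being given in binary. With unary labels, a table of the reachable pairs of $sum$ and $count$ makes every fixed set of patterns low. Also, the degree of the polynomial in Proposition 4 depends on the pattern, and we have not tried to make the algorithm practical.

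We have not classified the patterns that contain both $sum$ and $count$. It is open which other running times occur among them, and whether their tractability is decidable. Future work could also treat the stable semantics, and apply the three-valued evaluation results to combinations of aggregates in logic programs.

## References

Allender, E. and Hirahara, S. 2019. New insights on the (non-)hardness of circuit minimization and related problems. *ACM Trans. Comput. Theory* 11(4).

Brewka, G., Diller, M., Heissenberger, G., Linsbichler, T., and Woltran, S. 2020. Solving advanced argumentation problems with answer set programming. *Theory Pract. Log. Program.* 20(3). arXiv:1912.02734.

Brewka, G. and Woltran, S. 2010. Abstract dialectical frameworks. In *Proc. KR*.

Brewka, G. and Woltran, S. 2014. GRAPPA: A semantical framework for graph-based argument processing. In *Proc. ECAI*.

Dimopoulos, Y. and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theor. Comput. Sci.* 170.

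Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77.

Dunne, P. E. and Bench-Capon, T. 2002. Coherence in finite argument systems. *Artif. Intell.* 141.

Eiter, T., Faber, W., Fink, M., and Woltran, S. 2007. Complexity results for answer set programming with bounded predicate arities and implications. *Ann. Math. Artif. Intell.* 51.

Eiter, T., Gottlob, G., and Mannila, H. 1997. Disjunctive Datalog. *ACM Trans. Database Syst.* 22.

Ellmauthaler, S. and Strass, H. 2014. The DIAMOND system for computing with abstract dialectical frameworks. In *Proc. COMMA*.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* 49.

Impagliazzo, R., Paturi, R., and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

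Jonsson, P., Lagerkvist, V., and Nordh, G. 2015. Constructing NP-intermediate problems by blowing holes with parameters of various properties. *Theor. Comput. Sci.* 581.

Kellerer, H., Mansini, R., Pferschy, U., and Speranza, M. G. 2003. An efficient fully polynomial approximation scheme for the subset-sum problem. *J. Comput. Syst. Sci.* 66.

Ladner, R. E. 1975. On the structure of polynomial time reducibility. *J. ACM* 22.

Linsbichler, T., Maratea, M., Niskanen, A., Wallner, J. P., and Woltran, S. 2022. Advanced algorithms for abstract dialectical frameworks based on complexity analysis of subclasses and SAT solving. *Artif. Intell.* 307.

Pelov, N., Denecker, M., and Bruynooghe, M. 2007. Well-founded and stable semantics of logic programs with aggregates. *Theory Pract. Log. Program.* 7.

Ré, C. and Suciu, D. 2009. The trichotomy of HAVING queries on a probabilistic database. *VLDB J.* 18.

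Sauer, N. 1972. On the density of families of sets. *J. Comb. Theory A* 13.

Sen, A., Karmakar, P., Maniu, S., Saadeh, A., and Senellart, P. 2026. Provenance of HAVING queries in semirings with monus. arXiv:2609.31246.

Shelah, S. 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41.

Son, T. C. and Pontelli, E. 2007. A constructive semantic characterization of aggregates in answer set programming. *Theory Pract. Log. Program.* 7.

Strass, H. and Wallner, J. P. 2015. Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory. *Artif. Intell.* 226.

Tao, T. and Vu, V. 2006. *Additive Combinatorics*. Cambridge University Press.
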